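# Matrix Product Belief Propagation from a single contraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix Product Belief Propagation, due to Crotti and Braunstein, describes reweighted discrete dynamics on graphs by storing each message as a product of matrices of size $M$. Their main result is that the belief propagation equations close under this ansatz, that each truncation has a known error, and that a node update is polynomial in the degree when the neighbors act through an auxiliary variable with polynomially many values. We give a shorter proof. The coupling between consecutive epochs is placed in one boundary vector, which is itself a matrix product. Every step of the update is then the same contraction, and one lemma on Gram matrices compresses it. No message has to be recast and no canonical form is used. For a fixed number of states and in exact arithmetic, the proof also lowers the leading cost from $M^6$ to $M^5$. As in the original result, the error control concerns individual truncations.

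---

A Markov process that is conditioned on observations, or tilted towards rare events, is hard to sample. On sparse graphs one can instead run Belief Propagation (BP) on pairs of trajectories [1], but the size of a message is exponential in the time horizon. Barthel, De Bacco and Franz compressed the messages of free dynamics into matrix products [2, 3]. Crotti and Braunstein [4] extended this to reweighted dynamics and, for a large family of models, removed the exponential dependence on the degree. Their method is called Matrix Product Belief Propagation (MPBP).

The derivation in [4] has three stages. Incoming messages are aggregated over subsets of the neighbors, and the aggregates are merged. The transition is then applied, which produces matrices that depend on two epochs; a sweep of Singular Value Decompositions (SVD) recasts them into the original form. A second sweep truncates the result, and its error is analyzed in mixed-canonical form.

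Here the update of a node of degree $z$ is written as $3z-1$ instances of one operation. We apply the transition first rather than last. It is a matrix product in its own right, so it can be handled like one more incoming message, and nothing is left to recast afterwards. Each operation has just two operands, and a Gram recursion truncates it without expanding their Kronecker product. This is where a power of $M$ is saved.

We consider a graph $G=(V,E)$ whose nodes carry trajectories $\overline x_i=(x_i^0,\dots,x_i^T)$, with $T\ge1$ and $q$ states per epoch, distributed as

$$
p(\overline{\boldsymbol x})=\frac1Z\prod_{i\in V}F_i,\qquad
F_i=\prod_{t=0}^{T}f_i^t(x_i^{t+1},\boldsymbol x_{\partial i}^t,x_i^t).
\tag{1}
$$

Here $\partial i$ is the set of neighbors of $i$, the factors are arbitrary non-negative functions with $Z>0$, and $x_i^{T+1}$ is a dummy variable with a single value. The choice $f_i^T=1$ gives the setting of [4]. For a reweighted Markov process, $f_i^t$ with $t<T$ is a transition probability times a reweighting factor, and $f_i^0$ also contains the initial distribution.

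### Related work

*Node updates.* The time-shifted matrices of [4] reappear in the steady-state version of the method [5]. The work closest to ours, and the simplest earlier account we know, is by Florio and Braunstein [6]. They express the efficient update as BP on a chain of factors of degree at most three, swept in both directions, with the dynamical rule in a separate factor. They also note that a Kronecker delta can undo the time shift for discrete variables. We use both ideas. Their matrix product derivation still builds and recasts time-shifted matrices for each outgoing message, whereas we use the delta once, at the end of the chain. For static factors, recursions on partial sums are older; see [7].

*Truncation.* SVD rounding of matrix products is analyzed in [8]. Our compression is the known density-matrix, or Gram, variant [9–11], which Barthel used for dynamic cavity messages at a cost of order $M^{2z-1}$ [3]. Its agreement with SVD rounding [10] and its fifth-power cost on two operands [11] are also known. Our contribution is the reduction of the whole update to this one step, with a short proof of everything that is needed. Table I compares the derivations.

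| | Recasting of each message | Factorization sweeps per message | Leading cost |
|---|:-:|:-:|:-:|
| Crotti and Braunstein [4] | Y | 2 | $M^6$ |
| Florio and Braunstein [6] | Y | 2 | $M^6$ |
| This work | N | 1 | $M^5$ |

**Table I.** Treatment of an outgoing message. Our single sweep is preceded by a recursion that uses only matrix products and sums.

### Matrix Product Belief Propagation

The BP messages and beliefs for (1) are, up to normalization,

$$
m_{i\to j}(\overline x_i,\overline x_j)=\sum_{\overline{\boldsymbol x}_{\partial i\setminus j}}F_i\prod_{k\in\partial i\setminus j}m_{k\to i}(\overline x_k,\overline x_i),
\qquad
b_i(\overline x_i)=\sum_{\overline{\boldsymbol x}_{\partial i}}F_i\prod_{k\in\partial i}m_{k\to i}(\overline x_k,\overline x_i).
\tag{2}
$$

A *matrix product of bond dimension at most $M$* is a function $A^0(u^0)\cdots A^T(u^T)$, where the real matrices have at most $M$ rows and columns, $A^0$ has one row and $A^T$ has one column. For a message, $u^t=(x_i^t,x_j^t)$. We write $\dagger$ for the transpose and $\|\cdot\|$ for the Frobenius norm.

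Number the neighbors of $i$ as $1,\dots,z$. We say that $i$ has *width $n$* if its factors are given in the form

$$
f_i^t(x',\boldsymbol x_{\partial i},x)=e^\dagger P_1^t(x_1,x)\cdots P_z^t(x_z,x)\,g^t(x',x),
\tag{3}
$$

with $n\times n$ matrices $P_k^t$, column vectors $g^t$, and $e$ the first unit vector. Let $\kappa\le n^2$ bound the number of nonzero entries of each matrix. One may think of the matrix index $y$ as a register that reads the neighbors one at a time.

Every node has width $q^z$: let $y$ be a string of $z$ states, let $P_k^t$ overwrite its $k$-th letter with $x_k$, and put $[g^t(x',x)]_y=f_i^t(x',y,x)$. So (3) restricts only the cost.

The main result of [4] is stated there in prose. The theorem below collects it and improves the exponent. We treat $q$ as a constant and work in exact arithmetic. Diagonalizing a symmetric $s\times s$ matrix counts as $O(s^3)$ operations, the convention used in [4] for the SVD.

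**Theorem.** *Let node $i$ have degree $z\ge1$ and width $n$, and let its incoming messages be matrix products of bond dimension at most $M$.*

1. *(Closure.) Its outgoing messages are matrix products of bond dimension at most $qM^{z-1}$. All of them, and the belief, are obtained from $3z-1$ contractions of two matrix products.*

2. *(Cost and error.) If each contraction is truncated to bond dimension $M$, the whole update takes*
$$
O\big(Tz\,(nM^5+\kappa M^2)\big)
\tag{4}
$$
*operations. The squared Frobenius error of each truncation equals the sum of the squared singular values that it discards.*

3. *(Exactness.) Suppose that $G$ is acyclic and that no nonzero singular value is discarded, as is the case for large enough $M$. Then parallel iteration from any initial messages reaches a fixed point, whose beliefs are proportional to the exact marginals of (1).*

The proof is in Materials and methods.

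## Results

We check that the theorem covers all the models treated efficiently in [4]. That paper assumes auxiliary variables $y_A$, for $A\subseteq\partial i$, with at most $n$ values each. The transition depends on the neighbors only through $y_{\partial i}$, and for disjoint $A,B$,

$$
p(y_{A\cup B}|\boldsymbol x_{A\cup B},x)=\sum_{y_A,y_B}p(y_{A\cup B}|y_A,y_B,x)\,p(y_A|\boldsymbol x_A,x)\,p(y_B|\boldsymbol x_B,x).
$$

We need only $A=[k-1]=\{1,\dots,k-1\}$ and $B=\{k\}$. Let $P_1$ have first row $p(y_{\{1\}}|x_1,x)$ and zeros elsewhere. For $k\ge2$ put

$$
[P_k(x_k,x)]_{y_{[k-1]},\,y_{[k]}}=\sum_{y_{\{k\}}}p(y_{[k]}|y_{[k-1]},y_{\{k\}},x)\,p(y_{\{k\}}|x_k,x),
$$

padding with zeros to size $n$. These matrices are tabulated once, before iterating. By induction, $e^\dagger P_1\cdots P_k$ is the conditional law of $y_{[k]}$. Hence (3) holds with $g^t$ equal to $p(x'|y_{\partial i},x)$ times the reweighting factor and, at $t=0$, the initial distribution. At $t=T$ take identity matrices and $g^T=e$. A reweighting $\psi_{ik}^t(x,x_k)$ on an edge just multiplies $P_k^t$ at one of its endpoints.

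For this family the count in [4] is $O(TznM^6)$, which includes only the SVDs. The second term in (4) is the cost of applying the tables of the model, and it is dominated by the first whenever $\kappa=O(nM^3)$.

### Epidemic spreading

For the SIS and SIRS models, with arbitrary transmission probabilities $\lambda_{ki}$, take

$$
P_k=\begin{pmatrix}1-\pi_k&\pi_k\\0&1\end{pmatrix},\qquad \pi_k=\lambda_{ki}\,\delta(x_k,I).
$$

The two entries of $e^\dagger P_1\cdots P_z$ are the probabilities that no neighbor transmits and that some neighbor does. The entries of $g^t$ are the reweighted transitions in these two cases. Thus $n=2$, and one iteration over the graph costs $O(T|E|M^5)$.

### Glauber dynamics

Let the couplings be $J_{ik}=\pm J$ with $J>0$, and let the fields $h_i$ be arbitrary. The register $y\in\{0,\dots,z\}$ counts the neighbors with $J_{ik}x_k>0$. The matrix $P_k$ is the shift $y\mapsto y+1$ for such a neighbor and the identity otherwise. Entry $y$ of $g^t$ is the reweighted transition in the local field $J(2y-z)+h_i$, including any probability of keeping the current spin.

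Thus $n=z+1$ and $\kappa\le n$. A node update costs $O(Tz^2M^5)$, against $O(Tz^2M^6)$ in the supplement of [4]. At bounded degree one iteration again costs $O(T|E|M^5)$.

## Discussion

The argument uses three elementary facts: the mixed-product rule for Kronecker products, the distributive law and Pythagoras' theorem. Reweighting needs no separate treatment, because we never assume that a factor is normalized.

The guarantees have the same scope as those of [4]. They give the error of each truncation. They do not bound the amplification of these errors in later steps, and they ensure neither positivity of truncated messages nor convergence on graphs with loops.

We truncate different intermediate functions from [4], so the two schemes can give different approximations at the same $M$. We have not compared them numerically. In floating-point arithmetic, Gram matrices resolve small singular values less accurately than a direct SVD, and this has to be weighed against the lower operation count.

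## Materials and methods

The one operation we need is to multiply two matrix products and sum over a trajectory. We use throughout the mixed-product rule $(A\otimes B)(A'\otimes B')=AA'\otimes BB'$.

**Lemma.** *Let $a,a'$ be matrix products with matrices $A^t(u,v)$ and $A'^t(u,v)$, where the pair $(u,v)$ takes $d$ values. Then*

$$
c(\overline u):=\sum_{\overline v}a(\overline u,\overline v)\,a'(\overline u,\overline v)=\prod_{t=0}^TC^t(u^t),
\qquad
C^t(u)=\sum_vA^t(u,v)\otimes A'^t(u,v).
\tag{5}
$$

*If $a,a'$ have bond dimension at most $D$, and $M\le D$, the procedure below returns in $O(TdD^5)$ operations a matrix product $\tilde c=\prod_t\tilde C^t(u^t)$ of bond dimension at most $M$ with*

$$
\|c-\tilde c\|^2=\sum_{t=1}^T\varepsilon_t,
\tag{6}
$$

*where $\varepsilon_t$ is the sum of the squared singular values discarded at epoch $t$.*

*Procedure.* Compute

$$
\Gamma^0=1,\qquad \Gamma^{t+1}=\sum_uC^t(u)^\dagger\,\Gamma^t\,C^t(u).
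\tag{7}
$$

Set $S^{T+1}=1$, and for $t=T,\dots,1$:

- Form $W^t$ by placing the blocks $C^t(u)S^{t+1}$ side by side.
- Let the rows of $\tilde C^t$ be orthonormal eigenvectors of $(W^t)^\dagger\Gamma^tW^t$ for its $M$ largest eigenvalues, or fewer if no nonzero eigenvalue remains. Let $\varepsilon_t$ be the sum of the other eigenvalues.
- Cut $\tilde C^t$ into blocks $\tilde C^t(u)$ matching those of $W^t$, and set $S^t=W^t(\tilde C^t)^\dagger$.

Finish with $\tilde C^0(u)=C^0(u)S^1$.

*Proof.* Equation (5) is the mixed-product rule followed by distributivity.

*Error.* Let $L^t$ be the matrix with one row $C^0(u^0)\cdots C^{t-1}(u^{t-1})$ for each $(u^0,\dots,u^{t-1})$, and define $\tilde L^t$ in the same way from $\tilde C$. By (7), $\Gamma^t=(L^t)^\dagger L^t$. The eigenvalues found at epoch $t$ are therefore the squared singular values of $H=L^tW^t$, and the rows of $\tilde C^t$ are its leading right singular vectors.

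Split each row of $H-\tilde L^t\tilde C^t$ into its components orthogonal and parallel to the rows of $\tilde C^t$. Since $H(\tilde C^t)^\dagger=L^tS^t$, Pythagoras' theorem gives

$$
\|H-\tilde L^t\tilde C^t\|^2=\varepsilon_t+\|L^tS^t-\tilde L^t\|^2 .
$$

Moving the index $u^t$ from columns to rows turns $H$ into $L^{t+1}S^{t+1}$ and $\tilde L^t\tilde C^t$ into $\tilde L^{t+1}$. So $\Delta_t=\|L^tS^t-\tilde L^t\|^2$ satisfies $\Delta_{t+1}=\Delta_t+\varepsilon_t$. As $\Delta_1=0$ and $\Delta_{T+1}=\|c-\tilde c\|^2$, this proves (6).

*Cost.* Applying $A\otimes A'$ to a vector means computing $AYA'^\dagger$ for a matrix $Y$ of size at most $D\times D$, which costs $O(D^3)$. The same holds for the transpose. One step of (7) applies each of the $d$ Kronecker terms to $O(D^2)$ vectors and so costs $O(dD^5)$. Forming $W^t$ and $S^t$ costs less.

The matrix $W^t$ has at most $D^2$ rows and $dD$ columns. Take a thin QR factorization $(W^t)^\dagger=UK$, so that $K$ has at most $\min(D^2,dD)$ rows. The required eigenvectors are $U$ times those of $K\Gamma^tK^\dagger$. The factorization, this product, its diagonalization and the multiplication by $U$ each cost $O(D^4\cdot dD)$. ∎

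No accuracy is lost relative to the sweeps of [4] on the same function. Those sweeps decompose $H$ up to an isometry on the left, so they discard the same singular values. The proof of (6) also allows $M$ to be chosen adaptively at each epoch. It applies to any matrix product, so one may postpone truncation to the outgoing messages, as in the exponential-cost scheme of [4].

### Node update

We prove parts 1 and 2. Fix the trajectory $\overline x=\overline x_i$ and define

$$
\ell_0=\bigotimes_{t=0}^Te^\dagger,\qquad
\mathbf P_k=\bigotimes_{t=0}^TP_k^t(x_k^t,x^t),\qquad
r_z=\bigotimes_{t=0}^Tg^t(x^{t+1},x^t).
$$

These vectors and matrices are indexed by register trajectories $\overline y$ and are never stored in full. By (3) and the mixed-product rule,

$$
F_i=\ell_0\,\mathbf P_1\cdots\mathbf P_z\,r_z .
$$

Only $\mathbf P_k$ depends on $\overline x_k$. Each sum in (2) can thus be moved onto its own factor, which gives

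$$
\ell_k=\sum_{\overline x_k}m_{k\to i}\,(\ell_{k-1}\mathbf P_k),\qquad
r_{k-1}=\sum_{\overline x_k}m_{k\to i}\,(\mathbf P_kr_k),\qquad
m_{i\to k}=\ell_{k-1}(\mathbf P_kr_k),
\tag{8}
$$

and $b_i=\ell_0r_0$ is a single entry of $r_0$. We need $\ell_1,\dots,\ell_{z-1}$, then $r_{z-1},\dots,r_0$, and the $z$ messages. These are $3z-1$ steps.

Now regard $\ell_k$ and $r_k$ as functions of $(\overline x,\overline y)$. The function $\ell_0$ is a matrix product of bond dimension $1$. The function $r_z$ is a matrix product of bond dimension $q$, with matrices

$$
[R^0(x,y)]_{s'}=[g^0(s',x)]_y,\qquad
[R^t(x,y)]_{s,s'}=\delta(s,x)\,[g^t(s',x)]_y\quad(1\le t\le T).
\tag{9}
$$

Indeed, the delta in $R^{t+1}$ forces the column index of $R^t$ to equal $x^{t+1}$, and at $t=T$ that index takes the single dummy value. This is the only place where the coupling between epochs enters.

Multiplication by $\mathbf P_k$ acts on each epoch separately. If $r_k$ has matrices $R^t(x,y)$, then $\mathbf P_kr_k$ has matrices

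$$
\sum_{y'}[P_k^t(x_k,x)]_{y,y'}\,R^t(x,y'),
\tag{10}
$$

of the same size, and likewise for $\ell_{k-1}\mathbf P_k$. Every step in (8) is therefore a contraction (5) in the variables $(x,x_k,y)$, which take $d=q^2n$ values. The summed variable is $v=x_k$ in the first two formulas and $v=y$ in the third.

Without truncation, bond dimensions multiply. Those of $\ell_{k-1}$ and $r_k$ are at most $M^{k-1}$ and $qM^{z-k}$, so that of $m_{i\to k}$ is at most $qM^{z-1}$. This proves part 1.

With truncation, every operand has bond dimension at most $D=\max(M,q)=O(M)$. Each step costs $O(T\kappa M^2)$ for (10) and $O(TnM^5)$ for the Lemma, and its error is (6). Summing the costs over the $3z-1$ steps proves part 2. ∎

### Convergence on acyclic graphs

We prove part 3 by the usual cavity argument. Each matrix $H$ above has at most $(q^2n)^T$ rows, so no nonzero singular value is discarded once $M$ reaches this number at every node. Whenever none is discarded, (6) shows that the update is exactly (2).

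It suffices to treat one connected component. Let $V_{ij}$ be the set of nodes on the side of $i$ when the edge $(ij)$ is removed. Let $\mu_{i\to j}(\overline x_i,\overline x_j)$ be the sum of $\prod_{l\in V_{ij}}F_l$ over the trajectories in $V_{ij}\setminus\{i\}$.

The sets $V_{ki}$, for $k\in\partial i\setminus j$, partition $V_{ij}\setminus\{i\}$. The factors in $V_{ki}$ involve no outside trajectory other than $\overline x_i$. Hence the sum factorizes and $\mu$ solves (2). The same factorization over all of $\partial i$ gives $b_i(\overline x_i)=Z\,p(\overline x_i)$.

A leaf sends $\mu$ whatever it receives. By induction on the depth of $V_{ij}$, all messages equal $\mu$ after a number of parallel iterations equal to the diameter. Normalizing the messages changes only constant factors. ∎

### Observables

For a matrix product with matrices $A^t$ and any functions $\chi^t$,

$$
\sum_{\overline u}\prod_t\chi^t(u^t)A^t(u^t)=\prod_t\Big(\sum_u\chi^t(u)A^t(u)\Big).
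$$

Applied to a belief, this costs $O(TM^2)$. Constant functions give its normalization $Z_i$, and indicators give marginals and autocorrelations at any time distance. The edge belief $m_{i\to j}m_{j\to i}$ is a matrix product by (5), so its observables and its normalization $Z_{ij}$ follow in the same way. When these normalizations are positive, they give the Bethe free energy $-\sum_i\log Z_i+\sum_{(ij)\in E}\log Z_{ij}$.

## References

[1] F. Altarelli, A. Braunstein, L. Dall'Asta and R. Zecchina, Phys. Rev. E **87**, 062115 (2013).

[2] T. Barthel, C. De Bacco and S. Franz, Phys. Rev. E **97**, 010104(R) (2018).

[3] T. Barthel, *The matrix product approximation for the dynamic cavity method*, J. Stat. Mech. (2020) 013217, Sec. VI of arXiv:1904.03312.

[4] S. Crotti and A. Braunstein, *Matrix Product Belief Propagation for reweighted stochastic dynamics over graphs*, Proc. Natl. Acad. Sci. USA **120**, e2307935120 (2023), arXiv:2303.17403.

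[5] S. Crotti, T. Barthel and A. Braunstein, *Nonequilibrium steady-state dynamics of Markov processes on graphs*, SciPost Phys. **19**, 045 (2025).

[6] F. Florio and A. Braunstein, *Matrix-Product Belief Propagation for continuous-state-space variables*, arXiv:2605.14522 (2026).

[7] D. Tarlow, K. Swersky, R. S. Zemel, R. P. Adams and B. J. Frey, *Fast exact inference for recursive cardinality models*, arXiv:1210.4899 (2012).

[8] I. V. Oseledets, *Tensor-train decomposition*, SIAM J. Sci. Comput. **33**, 2295 (2011).

[9] H. Al Daas, G. Ballard and L. Manning, *Parallel tensor train rounding using Gram SVD*, Proc. IEEE IPDPS (2022).

[10] C. Camaño, E. N. Epperly and J. A. Tropp, *Successive randomized compression: A randomized algorithm for the compressed MPO-MPS product*, arXiv:2504.06475 (2025), Sec. 4.3.2.

[11] L. Ma, M. Fishman, M. Stoudenmire and E. Solomonik, *Approximate contraction of arbitrary tensor networks with a flexible and efficient density matrix algorithm*, arXiv:2406.09769 (2024).
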